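\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{{}^{c}D_{t_0+}^{\alpha}}
\newcommand{\Il}{I_{t_0+}^{\alpha}}
\newcommand{\Ir}{I_{t_1-}^{\alpha}}

\title{A Short Proof of the Euler--Lagrange and Legendre Conditions\\ in the Fractional Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider weak local minima of a Riemann--Liouville integral of order $\beta>0$ whose integrand contains a Caputo derivative of order $0<\alpha\le1$. We give short proofs of the Euler--Lagrange and Legendre conditions in the form obtained by Yusubov, Yusubov and Mahmudov. If the Caputo derivative of a variation is written as $(t_1-t)^{1-\alpha}v(t)$, the constraint at the final time $t_1$ says that $v$ has mean value zero. The classical Du Bois-Reymond argument then gives the Euler--Lagrange equation. Taking for $v$ a sine wave of high frequency, we obtain the Legendre condition from the Riemann--Lebesgue lemma. One argument covers all values of $\alpha$ and $\beta$, with fixed or free ends.
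\end{abstract}

\noindent\textbf{Keywords} Fractional calculus of variations $\cdot$ Caputo derivative $\cdot$ Legendre condition $\cdot$ Euler--Lagrange equation $\cdot$ Riemann--Lebesgue lemma

\section{Introduction}

The Legendre condition, which dates from 1786, says that along a minimizing curve the second derivative of the integrand with respect to the velocity is nonnegative. Its usual proof concentrates a variation on a short interval, where the derivative of the variation is much larger than the variation itself.

The study of variational problems with fractional derivatives began with Riewe \cite{Ri}. Here we deal with the functional
\begin{equation}\label{J}
J(x)=\int_{t_0}^{t_1}(t_1-t)^{\beta-1}L\bigl(t,x(t),(\D x)(t)\bigr)\,dt,
\qquad 0<\alpha\le1,\quad\beta>0 .
\end{equation}
For $\beta=\alpha$, its Euler--Lagrange equation was derived in integral form by Ferreira \cite{Fe}.

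The second order condition has proved harder. A fractional Legendre condition was stated in \cite{LT}, but Bourdin and Ferreira \cite{BF} found flaws in the proof. They also showed that for $\alpha<1$ a nonzero function and its Caputo derivative cannot both have compact support in $(t_0,t_1)$, so that the usual localized variations do not exist. For free ends they used a variation whose Caputo derivative is concentrated on a short interval. For constrained ends they gave a much longer proof based on Ekeland's variational principle.

Yusubov, Yusubov and Mahmudov \cite{YYM} showed that the second variation suffices even when both ends are fixed. This is their main result \cite[Theorem 4.2]{YYM}. They too concentrate the Caputo derivative on an interval of length $2\varepsilon$, and they adjust a constant to meet the final constraint. The principal term is then of order $\varepsilon$, and all other terms, including the nonlocal tail, must be shown to be of smaller order. This takes four estimates, with cases depending on $\beta$ and $\alpha+\beta$, and an inequality from \cite[Lemma 3.3]{BF}. A free left end is handled by a second construction and six more estimates. The same paper derives the Euler--Lagrange equation for all $\alpha$ and $\beta$ from a fractional Du Bois-Reymond lemma. The subsequent papers \cite{W1,W2} treat the Weierstrass condition. In \cite{W2} it is obtained from a variation with several parameters, and the Legendre condition is deduced from it.

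In the present paper we prove the theorems of \cite{YYM} under the same hypotheses by two simple steps. First, we put the factor $(t_1-t)^{1-\alpha}$ into the Caputo derivative of the variation. It cancels the fractional kernel at $t_1$, and the final constraint becomes the classical one. Second, we keep the interval fixed and let the variation oscillate. The principal term of the second variation then does not become small, so it is enough to know that the variations are bounded and tend to zero pointwise. No rate of convergence is needed, and the tail requires no separate treatment.

Several ingredients are borrowed. Variations are defined through their Caputo derivatives in \cite{Fe,BF,YYM}, and the idea of meeting the final constraint with a locally supported Caputo derivative is taken from \cite{YYM}. Our rearrangement of the first variation is that of \cite{Fe,YYM}. A different reduction to the classical Du Bois-Reymond lemma, which leads to the differential form of the equation, is used in \cite{BF}. Oscillating test functions are a standard way of proving convexity conditions in problems of integer order (see, e.g., \cite{Da}), and the weak continuity of the lower order terms of a second variation is basic to the theory of Hestenes \cite{He}. Our contribution is the choice of variations that makes these classical arguments apply directly to \eqref{J}.

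Section 2 fixes the notation. Section 3 introduces the variations and proves the fundamental lemma. Section 4 derives the necessary conditions, first for fixed ends and then for free ends. The proof of the main result, Theorem \ref{Leg}, uses from Section 3 only Lemma \ref{var}.

\section{Notation and facts from fractional calculus}

Throughout, $t_0<t_1$, $0<\alpha\le1$ and $\beta>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm in $\R^n$. The space $C([t_0,t_1],\R^n)$ is denoted by $C$, and its uniform norm by $\|\cdot\|_c$.

\begin{definition}
The Riemann--Liouville integrals of order $\alpha$ are
\[
(\Il g)(t)=\frac1{\Gamma(\alpha)}\int_{t_0}^{t}(t-\tau)^{\alpha-1}g(\tau)\,d\tau,\qquad
(\Ir g)(t)=\frac1{\Gamma(\alpha)}\int_{t}^{t_1}(\tau-t)^{\alpha-1}g(\tau)\,d\tau,
\]
and $I^0_{t_0+}$ is the identity. If $x\in C$ and $I_{t_0+}^{1-\alpha}(x-x(t_0))$ is absolutely continuous, the derivative of the latter function is the Caputo derivative $\D x$.
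\end{definition}

\begin{definition}
We put
\[
C^\alpha=\{c+\Il g:\ c\in\R^n,\ g\in C\},\qquad
C_0^\alpha=\{h\in C^\alpha:\ h(t_0)=h(t_1)=0\}.
\]
The space $PC^\alpha$ consists of those $x\in C$ for which $\D x$ exists and is continuous apart from finitely many jumps in $(t_0,t_1)$.
\end{definition}

Besides the theorems of Fubini and of dominated convergence, we use two textbook facts.

\begin{proposition}[see \cite{KST,SKM}]\label{basic}
If $g\in C$ and $h=c+\Il g$, then $h\in C$, $h(t_0)=c$ and $\D h=g$. In particular, $C^\alpha\subset PC^\alpha$. Moreover, $\|\Il g\|_c\le(t_1-t_0)^\alpha\|g\|_c/\Gamma(\alpha+1)$.
\end{proposition}

\begin{proposition}[Riemann--Lebesgue lemma]\label{RL}
If $f$ is integrable on $\Delta=[\sigma,\sigma+\varepsilon]$, then
\[
\int_\Delta f(t)\sin\frac{2\pi m(t-\sigma)}{\varepsilon}\,dt\to0,\qquad
\int_\Delta f(t)\cos\frac{2\pi m(t-\sigma)}{\varepsilon}\,dt\to0\qquad(m\to\infty).
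\]
\end{proposition}

\section{A family of variations and the fundamental lemma}

For $v\in C$ we define
\begin{equation}\label{hv}
h_v(t)=\frac1{\Gamma(\alpha)}\int_{t_0}^{t}(t-\tau)^{\alpha-1}(t_1-\tau)^{1-\alpha}v(\tau)\,d\tau,\qquad t\in[t_0,t_1].
\end{equation}

\begin{lemma}\label{var}
If $v\in C$ and $\int_{t_0}^{t_1}v\,dt=0$, then $h_v\in C_0^\alpha$ and $(\D h_v)(t)=(t_1-t)^{1-\alpha}v(t)$.
\end{lemma}

\begin{proof}
The function $(t_1-t)^{1-\alpha}v(t)$ is continuous, so Proposition \ref{basic} gives everything except $h_v(t_1)=0$. At $t=t_1$ the two powers in \eqref{hv} cancel, and $\Gamma(\alpha)h_v(t_1)=\int_{t_0}^{t_1}v\,d\tau=0$.
\end{proof}

The next lemma is needed only for the first order conditions. It takes the place of Lemmas 3.1--3.3 of \cite{YYM}. Given $a_0,a_1\in C$, put
\[
\Lambda(h)=\int_{t_0}^{t_1}(t_1-t)^{\beta-1}\bigl[\langle a_0,h\rangle+\langle a_1,\D h\rangle\bigr]\,dt,\qquad h\in C^\alpha,
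\]
and, for $t_0\le t<t_1$,
\[
b(t)=(t_1-t)^{\beta-1}a_0(t),\qquad F(t)=(t_1-t)^{1-\beta}(\Ir b)(t)+a_1(t).
\]

\begin{lemma}\label{fund}
The function $F$ extends continuously to $[t_0,t_1]$. The functional $\Lambda$ vanishes on $C_0^\alpha$ if and only if, for some $k\in\R^n$,
\begin{equation}\label{const}
(t_1-t)^{\beta-\alpha}F(t)=\frac{k}{\Gamma(\alpha)},\qquad t\in[t_0,t_1).
\end{equation}
In that case
\begin{equation}\label{bdry}
\Lambda(h)=\Bigl\langle\int_{t_0}^{t_1}b\,dt-k,\;h(t_0)\Bigr\rangle+\langle k,h(t_1)\rangle\qquad\text{for all }h\in C^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
The substitution $\tau=t+z(t_1-t)$ in $\Ir b$ gives
\[
F(t)=\frac{(t_1-t)^\alpha}{\Gamma(\alpha)}\int_0^1z^{\alpha-1}(1-z)^{\beta-1}a_0\bigl(t+z(t_1-t)\bigr)\,dz+a_1(t),
\]
which is continuous on $[t_0,t_1]$ by dominated convergence. Next, insert $h=h(t_0)+\Il(\D h)$ in the first term of $\Lambda(h)$. Since $b$ is integrable and $\D h$ is bounded, Fubini's theorem gives
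\begin{equation}\label{fub}
\Lambda(h)=\Bigl\langle\int_{t_0}^{t_1}b\,dt,\;h(t_0)\Bigr\rangle+\int_{t_0}^{t_1}(t_1-t)^{\beta-1}\langle F,\D h\rangle\,dt .
\end{equation}

\textbf{Sufficiency.} Under \eqref{const}, the last integral equals $\langle k,(\Il\,\D h)(t_1)\rangle=\langle k,h(t_1)-h(t_0)\rangle$. This proves \eqref{bdry}, and hence $\Lambda=0$ on $C_0^\alpha$.

\textbf{Necessity.} The function $E(t)=(t_1-t)^{\beta-\alpha}F(t)$ is integrable, because $\beta-\alpha>-1$. Let a bar denote the mean value over $[t_0,t_1]$. For every $v\in C$, Lemma \ref{var} and \eqref{fub} give
\[
0=\Lambda(h_{v-\bar v})=\int_{t_0}^{t_1}\langle E,v-\bar v\rangle\,dt=\int_{t_0}^{t_1}\langle E-\bar E,v\rangle\,dt .
\]
Take $v(t)=(t_1-t)(E(t)-\bar E)$, which extends continuously by zero to $t_1$. It follows that $E=\bar E$ on $[t_0,t_1)$, which is \eqref{const}.
\end{proof}

\section{The Euler--Lagrange and Legendre conditions}

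\subsection{The simplest problem}

For the functional \eqref{J} and given $x_0,x_1\in\R^n$, consider the problem
\[
(P)\qquad J(x)\to\min,\qquad x(t_0)=x_0,\quad x(t_1)=x_1,
\]
posed in $C^\alpha$ or in $PC^\alpha$. A function of the chosen space is admissible if it has the prescribed end values.

\begin{definition}\label{wmin}
An admissible function $x^0$ is a \emph{weak local minimizer} if there is $\delta>0$ such that $J(x)\ge J(x^0)$ for all admissible $x$ with
$\|x-x^0\|_c+\sup_t\|(\D(x-x^0))(t)\|<\delta$.
\end{definition}

By the \emph{graph} of $x^0$ we mean the compact set of points $(t,x^0(t),(\D x^0)(t))$, $t\in[t_0,t_1]$, with both one-sided limits included at each jump. We write $L_x(t)$, $L_y(t)$, and so on, for the derivatives of $L=L(t,x,y)$ at these points.

\begin{theorem}[Euler--Lagrange equation; {\cite[Theorem 4.1]{YYM}}]\label{EL}
Let $x^0$ be a weak local minimizer of $(P)$ in $C^\alpha$, and let $L$, $L_x$, $L_y$ be continuous near its graph. Put $b(t)=(t_1-t)^{\beta-1}L_x(t)$.

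1) If $\beta>\alpha$, then
\begin{equation}\label{EL1}
(t_1-t)^{1-\alpha}(\Ir b)(t)+(t_1-t)^{\beta-\alpha}L_y(t)=0,\qquad t\in[t_0,t_1].
\end{equation}

2) If $\beta\le\alpha$, then for some $k\in\R^n$
\begin{equation}\label{EL2}
(t_1-t)^{1-\beta}(\Ir b)(t)+L_y(t)=\frac{k}{\Gamma(\alpha)}(t_1-t)^{\alpha-\beta},\qquad t\in[t_0,t_1].
\end{equation}
The values at $t=t_1$ are understood as limits.
\end{theorem}

\begin{proof}
For $h\in C_0^\alpha$, the function $\phi(\lambda)=J(x^0+\lambda h)$ has a local minimum at $0$. We may differentiate under the integral sign, because $(t_1-t)^{\beta-1}$ is integrable and $L_x$, $L_y$ are bounded near the graph. Thus $0=\phi'(0)=\Lambda(h)$, where $a_0(t)=L_x(t)$ and $a_1(t)=L_y(t)$. Lemma \ref{fund} gives \eqref{const}. If $\beta>\alpha$, letting $t\to t_1$ shows that $k=0$, which is \eqref{EL1}. If $\beta\le\alpha$, multiplication by $(t_1-t)^{\alpha-\beta}$ gives \eqref{EL2}. Both equations extend to $t_1$ by the continuity of $F$.
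\end{proof}

\begin{example}\label{kzero}
Let $n=1$, $\beta\le\alpha$, $L=y^2$ and $x_0=x_1=0$. Then $x^0=0$ is a minimizer, and \eqref{EL2} forces $k=0$. The same holds if the left end is free. Hence the restriction $k\ne0$ printed in \cite[Theorems 4.1 and 4.3]{YYM} has to be omitted.
\end{example}

We turn to the main result. Suppose that $L_{xx}$, $L_{xy}$, $L_{yy}$ are also continuous near the graph of a weak local minimizer $x^0$, in either space. The matrices $P(t)=L_{yy}(t)$, $Q(t)=L_{xy}(t)$ and $R(t)=L_{xx}(t)$ are then bounded. For $h\in C_0^\alpha$ we can differentiate $\phi(\lambda)=J(x^0+\lambda h)$ twice under the integral sign, and the inequality $\phi''(0)\ge0$ reads
\begin{equation}\label{second}
\int_{t_0}^{t_1}(t_1-t)^{\beta-1}\bigl[\langle P\,\D h,\D h\rangle+2\langle Qh,\D h\rangle+\langle Rh,h\rangle\bigr]\,dt\ge0 .
\end{equation}
Let $T_1$ be the set of points of $(t_0,t_1)$ at which $\D x^0$ is continuous. This set is open, and $P$ is continuous on it.

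\begin{theorem}[Legendre condition; {\cite[Theorem 4.2]{YYM}}]\label{Leg}
Let $0<\alpha\le1$ and $\beta>0$. Let $x^0$ be a weak local minimizer of $(P)$ in $PC^\alpha$ or in $C^\alpha$, and let $L$, $L_x$, $L_y$, $L_{xx}$, $L_{xy}$, $L_{yy}$ be continuous near its graph. Then
\begin{equation}\label{leg}
\langle P(t)r,r\rangle\ge0\qquad\text{for all }t\in T_1,\ r\in\R^n .
\end{equation}
\end{theorem}

\begin{proof}
Fix $r\in\R^n$, $\sigma\in T_1$ and $\varepsilon>0$ with $\Delta=[\sigma,\sigma+\varepsilon]\subset T_1$. For $m=1,2,\dots$ let
\[
s_m(t)=\sin\frac{2\pi m(t-\sigma)}{\varepsilon}\quad\text{on }\Delta,\qquad s_m(t)=0\quad\text{elsewhere}.
\]
The function $v=s_mr$ is continuous and has integral zero. By Lemma \ref{var}, the corresponding variation $h_m=h_v$ belongs to $C_0^\alpha$, so it satisfies \eqref{second}.

The functions $\D h_m=(t_1-t)^{1-\alpha}s_mr$ are uniformly bounded, and by Proposition \ref{basic} so are the $h_m$. For fixed $t$, formula \eqref{hv} expresses $h_m(t)$ as the integral of $s_m$ against an integrable function independent of $m$. Hence $h_m(t)\to0$ by the Riemann--Lebesgue lemma. By dominated convergence, with a constant multiple of $(t_1-t)^{\beta-1}$ as majorant, the terms of \eqref{second} containing $Q$ and $R$ tend to zero.

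Put $p(t)=(t_1-t)^{\beta+1-2\alpha}\langle P(t)r,r\rangle$, a continuous function on $\Delta$. The remaining term of \eqref{second} is
\[
\int_\Delta p\,s_m^2\,dt=\frac12\int_\Delta p(t)\Bigl(1-\cos\frac{4\pi m(t-\sigma)}{\varepsilon}\Bigr)dt\;\longrightarrow\;\frac12\int_\Delta p\,dt,
\]
again by the Riemann--Lebesgue lemma. Therefore $\int_\sigma^{\sigma+\varepsilon}p\,dt\ge0$ for all small $\varepsilon>0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain $p(\sigma)\ge0$, which is \eqref{leg}.
\end{proof}

\begin{remark}
The obstruction found in \cite{BF} does not affect this proof. Only $\D h_m$ is supported in $\Delta$. For $\alpha<1$ the variation $h_m$ has a tail to the right of $\Delta$, but the convergence $h_m(t)\to0$ holds there for the same reason as everywhere else.
\end{remark}

\begin{example}
On $[0,1]$ take $n=1$, $L=(2t-1)y^2+Ax^2$ with $A\in\R$, and $x_0=x_1=0$. The function $x^0=0$ satisfies the Euler--Lagrange equation, but $P(t)=2(2t-1)<0$ for $t<1/2$. So $x^0$ is not a weak local minimizer for any $\alpha$ and $\beta$, however large $A$ may be.
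\end{example}

\subsection{Problems with free ends}

The other three problems of \cite{YYM} are cases of
\[
(PB)\qquad B(x)=J(x)+l(x(t_0),x(t_1))\to\min,
\]
where each of the values $x(t_0)$, $x(t_1)$ is either prescribed or free. Weak local minimizers are defined as in Definition \ref{wmin}, with $B$ in place of $J$. The term $l$ is constant on functions with given end values. Consequently, \emph{a weak local minimizer $x^0$ of $(PB)$ is also a weak local minimizer of $(P)$ with $x_0=x^0(t_0)$ and $x_1=x^0(t_1)$.}

\begin{theorem}\label{free1}
Let $x^0$ be a weak local minimizer of $(PB)$ in $C^\alpha$, and let $L$ be as in Theorem \ref{EL}. Let $l$ be differentiable at $(x^0(t_0),x^0(t_1))$, with partial gradients $l_{x_0}$ and $l_{x_1}$ there. Then the conclusions of Theorem \ref{EL} hold. Moreover,
\begin{equation}\label{trans}
\int_{t_0}^{t_1}b\,dt+l_{x_0}=k\quad\text{if $x(t_0)$ is free},\qquad
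l_{x_1}=-k\quad\text{if $x(t_1)$ is free},
\end{equation}
where $k=0$ for $\beta>\alpha$, and $k$ is the constant in \eqref{EL2} for $\beta\le\alpha$.
\end{theorem}

\begin{proof}
By the observation above, Theorem \ref{EL} and its proof apply to $x^0$, so \eqref{bdry} holds with the stated $k$. For every $h\in C^\alpha$ vanishing at the prescribed ends we therefore have
\[
0=\frac{d}{d\lambda}B(x^0+\lambda h)\Big|_{\lambda=0}
=\Bigl\langle\int_{t_0}^{t_1}b\,dt-k+l_{x_0},\;h(t_0)\Bigr\rangle+\langle k+l_{x_1},h(t_1)\rangle .
\]
The functions $h(t)=c_0+c_1(t-t_0)^\alpha$ with $c_0,c_1\in\R^n$ belong to $C^\alpha$ and take arbitrary end values. This gives \eqref{trans}.
\end{proof}

When only the left end is free, this is \cite[Theorem 4.3]{YYM}, where the constant has the opposite sign. When both ends are free it is \cite[Theorem 4.5]{YYM}, and when only the right end is free it is \cite[Theorem 4.6]{YYM}. The last statement contains \cite[Theorem 4.4]{YYM} and needs no smoothness of $l$.

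\begin{theorem}\label{free2}
Let $x^0$ be a weak local minimizer of $(PB)$ in $PC^\alpha$ or in $C^\alpha$, let $L$ be as in Theorem \ref{Leg}, and let $l$ be any real function. Then \eqref{leg} holds.
\end{theorem}

\begin{proof}
Apply Theorem \ref{Leg} to the problem $(P)$ with the end values of $x^0$.
\end{proof}

\begin{remark}
The same proof allows an arbitrary constraint on the pair $(x(t_0),x(t_1))$. It also works in the setting of \cite{BF}, where $L$ is of class $C^2$ and $\D x^0$ is only essentially bounded. There $P$, $Q$, $R$ are essentially bounded, and the proof of Theorem \ref{Leg} gives $\int_\Delta p\,dt\ge0$ for every compact interval $\Delta\subset(t_0,t_1)$. Lebesgue's differentiation theorem, applied for each $r$ in a countable dense set, shows that $P(t)$ is positive semidefinite for almost every $t$.
\end{remark}

\section{Conclusion}

We have proved Theorems 4.1--4.6 of \cite{YYM} for all $0<\alpha\le1$ and $\beta>0$, with the correction noted in Example \ref{kzero}. For the variations \eqref{hv}, the fractional end condition is just $\int_{t_0}^{t_1}v\,dt=0$. The first order conditions then follow as in the classical theory. The Legendre condition follows by inserting one explicit sequence into the second variation and passing to the limit. It requires neither Ekeland's principle, nor the Weierstrass condition, nor an estimate of the rate at which the nonlocal terms decay.

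\end{document}
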